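\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,linkcolor=red,citecolor=blue]{hyperref}
\numberwithin{equation}{section}

\theoremstyle{plain}
\newtheorem{Th}{Theorem}[section]
\newtheorem{Lemma}[Th]{Lemma}
\newtheorem{Prop}[Th]{Proposition}
\theoremstyle{definition}
\newtheorem{Def}[Th]{Definition}
\newtheorem{Ex}[Th]{Example}
\newcommand{\A}{\mathcal{A}}

\title{The Probabilistic Serial Mechanism with Integer Minimum Quotas:\\
A Short Proof of Weak Strategy-Proofness}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent Suppose that each agent must receive one object, that agents rank the objects strictly, and that the objects carry integer minimum and maximum quotas which can all be met. Bojko (2020) extended the Probabilistic Serial mechanism to this problem and showed that it is weakly strategy-proof. We give a short, self-contained proof of his theorem. It compares the truthful and the manipulated run at the first moment when some object is unavailable in the former but available in the latter, and counts the consumption of those objects in two ways. The quotas enter the count through one elementary lemma. The proof gives a stronger conclusion: a misreport that changes an agent's lottery makes it lexicographically worse. It also applies to unit-demand agents under an integral polymatroid constraint with enough supply for everyone.
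\end{abstract}

\section{Introduction}

This paper concerns incentives in the random assignment of indivisible objects when every object must be given to at least a certain number of agents and at most another. Our running example is a department that places each student on one project. A project needs enough students to run, and its supervisor can take only so many. The students submit strict rankings, and money plays no role.

In the Probabilistic Serial (PS) mechanism of \citet{BM}, students spend one unit of time eating probability shares of their favourite available projects. \citet{Bojko} adapts it to minimum quotas by one further rule. Once all the remaining eating time is needed to fill the minimum quotas, only projects that are below their minimum stay available. He calls the result the Probabilistic Serial mechanism under Lower Quotas (PSLQ). His main theorem says that, with feasible integer quotas, PSLQ is \emph{weakly strategy-proof}: a misreport never gives a student a different lottery that stochastically dominates her truthful one.

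The obstacle to a proof is that a project no longer has a fixed supply. A student can move the time at which the minimum quotas bind, and thereby change the total amount of a project that is handed out. The original proof follows these effects through nine lemmas and an iteration along the student's ranking. It then invokes the theorem for the classical PS mechanism to deal with the last phase of the algorithm.

We replace this analysis by a single count. Suppose a misreport is profitable. Take the first time at which some project is unavailable in the truthful run but available in the manipulated run, and let $D$ be the set of all such projects at that time. The quotas imply that the truthful run hands out at least one unit of $D$ and that the manipulated run hands out no more of $D$ than the truthful run does. On the other hand, no student gets less of $D$ in the manipulated run, and some student other than the manipulator gets strictly more. This is a contradiction.

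The argument needs no induction over the ranking and no earlier incentive theorem. It never has to determine in which direction a misreport moves the time at which the minimum quotas bind. Under the same assumptions as the original theorem, it shows that truthful reporting is optimal in the lexicographic order on lotteries.

Section~\ref{sec:lit} discusses earlier proofs and the ideas we take from them. Section~\ref{sec:model} sets up the model, and Section~\ref{sec:pslq} describes the mechanism and states the theorem. Section~\ref{sec:poly} treats polymatroid constraints, and Section~\ref{sec:concl} concludes. The proofs are collected in the appendices; that of the theorem is Appendix~\ref{app:main}.

\section{Related Literature}\label{sec:lit}

\citet{BM} prove that the classical PS mechanism is weakly strategy-proof. \citet{Cho} and \citet{SV} strengthen this to lexicographic strategy-proofness without minimum quotas. We use two ideas from these proofs. The first is to look at the earliest object whose exhaustion a misreport delays. The second is that an object with a whole unit of supply cannot be exhausted early by one agent alone. Both are explicit in the proof of Theorem~2 of \citet{SV}, and \citet{Bojko} uses versions of them as well.

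For minimum quotas, the theorem is due to \citet[Theorem~5.12]{Bojko}. \citet{ST} derive the same unit-demand mechanism from the general construction of \citet{Balbuzanov} and give another proof of weak strategy-proofness. They describe that proof as centred on the time at which the minimums bind and on how a misreport can alter it. The way we write the constraints in Definition~\ref{def:active} appears in their Proposition~4. Under the richer type-specific quotas of \citet{ASS}, weak strategy-proofness is incompatible with ordinal efficiency and envy-freeness within types.

\citet{FSZ} extend PS to submodular constraints and prove weak strategy-proofness for unit demands and matroids. Closest to our count is the work of \citet{Nguyen} on integral polymatroids. He shows that truthful reporting maximises expected utility whenever the ratio of an agent's utility range to her smallest utility gap is at most $\Delta+1$, where $\Delta$ is the least positive marginal capacity. His argument represents PS as a market equilibrium. It finds a group of objects that become relatively cheaper after a misreport although their total supply cannot rise. Lemma~\ref{lem:supply} is an elementary form of that idea. His theorem does not by itself give the one proved here, since with $k$ acceptable objects the ratio is at least $k$, while $\Delta$ may equal~$1$.\footnote{Our accounts of the arguments of \citet{ST} and \citet{Nguyen} rest on their main texts; we have not made a line-by-line comparison with their appendices.}

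Our contribution is the proof. It combines the earliest delay with a count over a set of projects, so that one comparison at one moment settles the theorem. None of the results above is used in it.

\section{The model}\label{sec:model}

There is a set $N=\{1,\dots,n\}$ of students and a finite set $P$ of projects. For $x\in\mathbb{R}^P$ and $S\subseteq P$ we write $x(S)=\sum_{p\in S}x_p$. Inequalities between vectors are coordinatewise. Project $p$ has \emph{integer} quotas $0\le l_p\le u_p$, and we assume
\[
l(P)\le n\le u(P).
\]
Student $i$ has a strict ranking $\succ_i$ of all the projects, with associated weak order $\succeq_i$. With $\succ=(\succ_i)_{i\in N}$, the tuple $(N,P,l,u,\succ)$ is a \emph{market}.

A \emph{feasible random assignment} is a non-negative matrix $R=[r_{ip}]_{i\in N,p\in P}$ whose rows sum to $1$ and whose column $p$ has sum in $[l_p,u_p]$ for every $p$.\footnote{Such a matrix is a lottery over deterministic assignments that respect the quotas \citep{BCKM}. We do not need this fact.} Row $R_i$ is the lottery of student $i$. A \emph{mechanism} maps each profile of rankings to a feasible random assignment.

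\subsection{Incentives}

We write $R_i'\ sd(\succ_i)\ R_i$, and say that $R_i'$ stochastically dominates $R_i$, if
\[
\sum_{p\succeq_i q}r'_{ip}\ \ge\ \sum_{p\succeq_i q}r_{ip}\qquad\text{for every } q\in P.
\]
Let $R$ be the outcome of a mechanism at $\succ$, and let $R'$ be its outcome when student $i$ alone changes her report to $\succ_i'$. The mechanism is \emph{weakly strategy-proof} if, for all $\succ$, $i$ and $\succ_i'$, the relation $R_i'\ sd(\succ_i)\ R_i$ implies $R_i'=R_i$. It is \emph{lexicographically strategy-proof} if, for all $\succ$, $i$ and $\succ_i'$ with $R_i'\ne R_i$, the $\succ_i$-best project $q$ with $r'_{iq}\neq r_{iq}$ satisfies $r'_{iq}<r_{iq}$.

The second property implies the first, because the displayed inequality fails at this project~$q$.

\section{The Probabilistic Serial mechanism under Lower Quotas}\label{sec:pslq}

\subsection{The eating algorithm}

Suppose an amount $x_p$ of project $p$ has been eaten. By the end, $p$ must receive at least
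\[
\bar x_p=\max\{x_p,l_p\}.
\]
Only $n$ units are eaten in all, so these commitments may not add up to more than $n$.

\begin{Def}\label{def:active}
A \emph{state} is a vector $x\in\mathbb{R}^P$ with $0\le x\le u$ and $\bar x(P)\le n$. It is \emph{slack} if $\bar x(P)<n$ and \emph{tight} if $\bar x(P)=n$. The set of \emph{active} projects at $x$ is
\[
\A(x)=\begin{cases}
\{p: x_p<u_p\} & \text{if $x$ is slack,}\\
\{p: x_p<l_p\} & \text{if $x$ is tight.}
\end{cases}
\]
\end{Def}

PSLQ starts from the state $x^0=0$. At each time $t\in[0,1)$, every student eats at unit speed from the project in $\A(x^t)$ that her report ranks highest. Here $x^t_p=\sum_{j\in N}r_{jp}(t)$, and $r_{jp}(t)$ is the amount of $p$ that student $j$ has eaten by time $t$. The outcome is $r_{jp}=r_{jp}(1)$.

This is the mechanism of \citet{Bojko}. Indeed, $x^t(P)=nt$, so $x^t$ is slack exactly when
\[
n(1-t)>\sum_{p\in P}\max\{l_p-x^t_p,\,0\},
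\]
which is the condition in his definition of an active project (Definition~5.2 there). The next lemma records that the algorithm is well defined.

\begin{Lemma}\label{lem:run}
For any market, the algorithm runs until time $1$, every $x^t$ is a state, and the outcome is feasible. The set $\A(x^t)$ can only shrink as $t$ grows, and $[0,1)$ splits into finitely many intervals of the form $[s,s')$ on each of which it is constant.
\end{Lemma}

\begin{proof}
Appendix~\ref{app:run}.
\end{proof}

\subsection{Weak strategy-proofness}

We first illustrate why we count over a set of projects.

\begin{Ex}
Let $n=3$ and $P=\{a,b,c\}$. All upper quotas are $3$, and $l_a=l_b=0$, $l_c=1$. Students 1 and 2 rank the projects $a,b,c$, and student 3 ranks them $b,a,c$. The state becomes tight at time $2/3$, after which everyone eats $c$. If student 1 reports $c$ first, the state stays slack on all of $[0,1)$. With columns in the order $a,b,c$, the two outcomes are
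\[
R=\begin{bmatrix}2/3&0&1/3\\ 2/3&0&1/3\\ 0&2/3&1/3\end{bmatrix},
\qquad
R'=\begin{bmatrix}0&0&1\\ 1&0&0\\ 0&1&0\end{bmatrix}.
\]
The misreport keeps $a$ and $b$ active for longer, and the total of $b$ rises from $2/3$ to $1$. The total of the set $\{a,b\}$, however, is $2$ in both runs. What students 2 and 3 gain from this set, student 1 loses.
\end{Ex}

\begin{Th}\label{th:main}
For any market $(N,P,l,u,\succ)$ with integer quotas and $l(P)\le n\le u(P)$, PSLQ is lexicographically strategy-proof. In particular, it is weakly strategy-proof.
\end{Th}

\begin{proof}
Appendix~\ref{app:main}.
\end{proof}

Integrality is used once, to show that the truthful run hands out at least one unit of the set $D$. It cannot be dropped, as an example of \citet{Bojko} shows. Take $n=2$, let $b$ and $c$ have both quotas equal to $2/3$, and leave $a$ unconstrained. Student 1 ranks the projects $a,b,c$ and student 2 ranks them $b,c,a$. By reporting $b,a,c$, student 1 improves her lottery from $(2/3,0,1/3)$ to $(2/3,1/3,0)$. Here $D=\{a\}$, and the truthful run hands out only $2/3$ of it, all to student 1. Nobody else takes advantage of the delay.

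\section{Random assignment under polymatroid constraints}\label{sec:poly}

The proof uses little about the quotas, and it carries over to the eating algorithm of \citet{FSZ} with unit demands. Let $f:2^P\to\mathbb{Z}_{\ge0}$ be non-decreasing, with $f(\emptyset)=0$ and $f(P)\ge n$, and submodular:
\[
f(S)+f(C)\ge f(S\cup C)+f(S\cap C)\qquad\text{for all } S,C\subseteq P.
\]
A state is now a vector $x\ge0$ with $x(S)\le f(S)$ for every $S\subseteq P$. A set $S$ is \emph{saturated} at $x$ if $x(S)=f(S)$, and a project is active if it lies in no saturated set. An assignment is feasible if its vector of column sums is a state. Students eat as before.

\begin{Prop}\label{prop:poly}
Let $f$ be integer-valued, non-decreasing and submodular, with $f(\emptyset)=0$ and $f(P)\ge n$. For students with unit demands and strict rankings, the eating algorithm is lexicographically strategy-proof.
\end{Prop}

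\begin{proof}
Appendix~\ref{app:poly}.
\end{proof}

When $f$ is the rank function of a matroid, weak strategy-proofness is due to \citet{FSZ}. The proof of Theorem~\ref{th:main} does not depend on this section.

\section{Conclusion}\label{sec:concl}

We gave a direct proof that PSLQ is weakly, and in fact lexicographically, strategy-proof for unit demands, strict rankings and feasible integer quotas. A misreport can raise the total of a single project. It cannot raise the total of the first set of projects that it keeps available for longer. If that set is delayed early enough to help the manipulator, other students take more of it, and they do so at her expense.

\appendix
\section*{Proofs}

\section{Lemma~\ref{lem:run}}\label{app:run}

\begin{proof}
The vector $0$ is a state because $l(P)\le n$. Suppose the algorithm has reached a state $x$ at a time $s<1$, so that $x(P)=ns<n$. Some project is active, since $x(P)<u(P)$ if $x$ is slack and $x(P)<\bar x(P)$ if $x$ is tight.

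Let the students eat their favourite projects in $\A(x)$ until the first time $s'$ at which an active project reaches its bound in Definition~\ref{def:active}, or a slack state turns tight, or time runs out. Then $s'>s$. The totals form a state throughout $[s,s']$. In the slack case this follows from the choice of $s'$. In the tight case it holds because eating a project up to its lower quota leaves $\bar x$ unchanged. The active set is constant on $[s,s')$. At $s'$ it can only shrink, since totals do not fall, a tight state stays tight, and $l\le u$.

Each project leaves the active set at most once, and the state turns tight at most once. So time $1$ is reached after finitely many such phases. Finally, $x^1(P)=n\ge\bar x^1(P)$ forces $x^1=\bar x^1\ge l$, and the outcome is feasible.
\end{proof}

\section{Theorem~\ref{th:main}}\label{app:main}

We begin with a comparison of two states. It involves neither time nor preferences.

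\begin{Lemma}\label{lem:supply}
Let $x$ and $y$ be states for which $D=\A(y)\setminus\A(x)$ is non-empty. Let $z\ge y$ satisfy $l\le z\le u$ and $z(P)=n$. Then $x(D)\ge1$ and $x(D)\ge z(D)$.
\end{Lemma}

\begin{proof}
Note that $z\ge\bar y$. Also $x_p\ge l_p$ for $p\in D$, because a project below its lower quota is always active. Since $y(D)\ge 0$, it suffices to find an integer $m$ with
\begin{equation}\label{eq:m}
y(D)<m\qquad\text{and}\qquad z(D)\le m\le x(D).
\end{equation}

\textbf{Case 1:} $x$ is slack. Each $p\in D$ has $y_p<u_p$ and $z_p\le u_p=x_p$. Take $m=u(D)$.

\smallskip
\textbf{Case 2:} $y$ is tight. Then $\bar y(P)=z(P)$, so $z=\bar y$. Each $p\in D$ has $y_p<l_p$, and hence $z_p=l_p\le x_p$. Take $m=l(D)$.

\smallskip
\textbf{Case 3:} $x$ is tight and $y$ is slack. A project $p\notin D$ is inactive at $y$, in which case $\bar y_p=u_p$, or active at $x$, in which case $\bar x_p=l_p$. Either way there is an integer $b_p\in\{l_p,u_p\}$ with $\bar x_p\le b_p\le\bar y_p$. Take $m=n-b(P\setminus D)$. Then
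\begin{align*}
y(D)&\le\bar y(D)<n-\bar y(P\setminus D)\le m,\\
z(D)&=n-z(P\setminus D)\le n-\bar y(P\setminus D)\le m,\\
x(D)&=\bar x(D)=n-\bar x(P\setminus D)\ge m.\qedhere
\end{align*}
\end{proof}

\subsubsection*{PSLQ is lexicographically strategy-proof}

\begin{proof}
Let student $i$ misreport. Write $x^t$, $A_t=\A(x^t)$ and $R$ for the states, active sets and outcome of the truthful run. Write $y^t$, $A'_t=\A(y^t)$ and $R'$ for those of the manipulated run. Suppose, for a contradiction, that $R_i'\neq R_i$ and that the $\succ_i$-best project $q$ with $r'_{iq}\ne r_{iq}$ has $r'_{iq}>r_{iq}$. Put $U=\{p:p\succeq_i q\}$. Then $r'_{ip}\ge r_{ip}$ for all $p\in U$, and
\[
T:=\sum_{p\in U}r_{ip}\ <\ \sum_{p\in U}r'_{ip}\ \le\ 1.
\]

\textbf{The first delay.} In the truthful run, $i$ eats from $U$ for exactly as long as $U$ contains an active project. So she eats from $U$ throughout $[0,T)$, and $U\cap A_T=\emptyset$. In the manipulated run she gets more than $T$ from $U$, so $U\cap A'_T\neq\emptyset$. By Lemma~\ref{lem:run}, there is therefore a first time $\theta\le T<1$ at which
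\[
D=A'_\theta\setminus A_\theta
\]
is non-empty. Lemma~\ref{lem:supply}, applied to $x^\theta$, $y^\theta$ and $z=y^1$, gives
\begin{equation}\label{eq:count}
x^\theta(D)\ge1\qquad\text{and}\qquad x^\theta(D)\ge y^1(D).
\end{equation}

\textbf{The count.} Consider any student $j$ and project $p\in D$ with $r_{jp}(\theta)>0$.

If $j=i$, then $p\in U$ because $\theta\le T$. Hence $r'_{ip}\ge r_{ip}\ge r_{ip}(\theta)$.

If $j\ne i$, let $s<\theta$ be the time at which $j$ starts eating $p$ in the truthful run. Then $p$ is her favourite in $A_s$, and $A'_s\subseteq A_s$ by the choice of $\theta$. Her report is the same in both runs. In the manipulated run she therefore eats $p$ from time $s$ onwards for as long as $p$ is active. This lasts beyond $\theta$, since $p\in A'_\theta$ and $\theta<1$. Hence
\[
r'_{jp}>\theta-s\ge r_{jp}(\theta).
\]

The case $j\neq i$ does occur, because $x^\theta(D)\ge1$ and $i$ has eaten only $\theta<1$ in all by time $\theta$. Summing over students and over projects in $D$, we obtain
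\[
y^1(D)=\sum_{j\in N}\sum_{p\in D}r'_{jp}\ >\ \sum_{j\in N}\sum_{p\in D}r_{jp}(\theta)=x^\theta(D),
\]
which contradicts \eqref{eq:count}.
\end{proof}

\section{Proposition~\ref{prop:poly}}\label{app:poly}

\begin{proof}
The preceding proof used the constraints only through Lemmas~\ref{lem:run} and~\ref{lem:supply}, so we check their counterparts. We need the standard fact that a union of saturated sets is saturated. If $S$ and $C$ are saturated at a state $x$, then
\[
x(S\cup C)=f(S)+f(C)-x(S\cap C)\ge f(S)+f(C)-f(S\cap C)\ge f(S\cup C).
\]
Thus the set $P\setminus\A(x)$ of inactive projects is saturated at $x$.

In particular, some project is active whenever $x(P)<n\le f(P)$. Eating active projects leaves the total of every saturated set unchanged. It can continue for a positive time, until time runs out or a further set becomes saturated. That set contains a project that was being eaten, so the active set shrinks strictly. This gives Lemma~\ref{lem:run}.

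For Lemma~\ref{lem:supply}, let $x$, $y$ and $z\ge y$ be states. Put $S=P\setminus\A(x)$ and $C=P\setminus\A(y)$, and suppose that $D=S\setminus C$ is non-empty. Take the integer $m=f(S\cup C)-f(C)$. The set $S\cup C$ is not saturated at $y$, since it contains a project that is active at $y$. Hence
\begin{align*}
y(D)&=y(S\cup C)-f(C)<m,\\
z(D)&=z(S\cup C)-z(C)\le f(S\cup C)-y(C)=m,\\
x(D)&=f(S)-x(S\cap C)\ge f(S)-f(S\cap C)\ge m.
\end{align*}
This is \eqref{eq:m}, so $x(D)\ge1$ and $x(D)\ge z(D)$. The proof of Theorem~\ref{th:main} now applies unchanged.
\end{proof}

\end{document}
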